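\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{B_\Psi}
\newcommand{\Ds}{D_R^{\mathrm{symm}}(x_\alpha,x^\dagger)}

\title{A Three-Point Argument for the Lifted Bregman Inversion of Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the error estimate of Wang and Benning for
the regularised inversion of a perceptron with proximal activation function.
The original proof computes the Fenchel conjugate of the lifted Bregman loss.
We treat the source condition element as a shift of the data instead, and use
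that the difference of two losses is affine in the data. The estimate then
follows, with the same constants, from an average of two inequalities and the
parallelogram law. Neither convex duality nor differentiability of the loss is
needed. The argument passes through a sharper estimate, which gives a
convergence rate for ReLU perceptrons in cases where the original bound is
infinite.

\medskip\noindent
\textbf{Keywords:} Inverse problems, variational regularisation, perceptron,
Bregman distance, source condition, three-point identity
\end{abstract}

\section{Introduction}\label{sec:introduction}

One way to find out what a trained neural network retains about its input is to
reconstruct that input from the output \citep{mahendran2015}. Such
reconstructions are typically ambiguous and sensitive to noise, so they have to
be regularised. For networks whose activation functions are proximal maps,
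\citet{wang2023inversion} proposed a variational regularisation with a Bregman
loss adapted to the activation. Their main result, Theorem~2 of that paper,
bounds the reconstruction error for a single-layer perceptron in a symmetric
Bregman distance. It is restated in \citep[Section~1.6.1]{wang2025}, and the
original proof is the only one known to us.

Error estimates in Bregman distances under a source condition go back to
\citet{burger2004}. Their extension to general data fidelities by
\citet{benning2011} is the model for the proof of Wang and Benning. Related
bounds are available in terms of the conjugate of the fidelity
\citep[Theorem~3.6]{bungert2020} and, for strictly convex fidelities, in terms
of Fenchel--Young losses obtained from the duality gap \citep{aubin2026}.
Closest in spirit to our argument is the treatment of fidelities that are
themselves Bregman distances in \citep[Section~5]{benning2018}.

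In this work, we show that the perceptron estimate can be read off from the
minimisation problem that defines the activation function. Our tool is the
three-point identity of \citet[Lemma~3.1]{chen1993}, in a primal-dual form that
is familiar from mirror descent (cf.\ \citealp[Lemma~B.2]{cauvin2026}) and that
we derive in two lines. The simplification comes from applying it to shifted
data as well as to the measured data.

We make two contributions. 1) We prove the theorem of Wang and Benning in full,
without their lemma on the conjugate of the loss, the biconjugation theorem
behind that lemma, the gradient formula for the loss or the subdifferential sum
rule. The only fact that the proof imports is that proximal maps are
well-defined and continuous. 2) We use an intermediate step of the proof to
obtain a convergence rate for ReLU perceptrons with inactive neurons.

Section~\ref{sec:model} describes the model and the three-point identity.
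Section~\ref{sec:convergence} contains the proof, a comparison with earlier
arguments and the ReLU example. Section~\ref{sec:outlook} concludes.

\section{Model-based inversion of perceptrons}\label{sec:model}

Let $\Psi\colon\R^m\to\R\cup\{\infty\}$ be proper, convex and lower
semi-continuous. The activation function is its proximal map
\[
  \sigma(z)=\argmin_{u\in\R^m}E_z(u)\,,\qquad
  E_z(u):=\tfrac12\|u-z\|^2+\Psi(u)\,,
\]
which is well-defined and $1$-Lipschitz \citep{moreau1965}. Given
$W\in\R^{m\times n}$ and $b\in\R^m$, the task is to recover $x^\dagger$ from a
noisy version $y^\delta\in\dom(\Psi)$ of $y=\sigma(Wx^\dagger+b)$. The method
of \citet{wang2023inversion} is
\begin{equation}\label{eq:model}
  x_\alpha\in\argmin_{x\in\R^n}
  \left\{\B(y^\delta,Wx+b)+\alpha R(x)\right\},
\end{equation}
where $\alpha>0$, the function $R\colon\R^n\to\R\cup\{\infty\}$ is proper and
convex, and
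\begin{equation}\label{eq:loss}
  \B(u,z):=E_z(u)-\min E_z\,.
\end{equation}
That paper writes the loss as $\Phi(u)+\Phi^\ast(z)-\langle u,z\rangle$ with
$\Phi=\frac12\|\cdot\|^2+\Psi$. This is the same function, because
$\min E_z=\frac12\|z\|^2-\Phi^\ast(z)$ by the definition of $\Phi^\ast$. Both
forms are known (cf.\ \citealp{blondel2020,wang2023training}), and we only
use \eqref{eq:loss}.

By definition, $\B\geq0$ and $\B(\sigma(z),z)=0$. In the difference
$\B(u,z')-\B(u,z)$ the terms $\frac12\|u\|^2$ and $\Psi(u)$ cancel, leaving
$\langle u,z-z'\rangle$ plus a constant independent of $u$. Evaluating at
$u=\sigma(z)$ determines the constant, and so
\begin{equation}\label{eq:three-point}
  \B(u,z')-\B(u,z)
  =\langle u-\sigma(z),z-z'\rangle+\B(\sigma(z),z')
  \geq\langle u-\sigma(z),z-z'\rangle
\end{equation}
for all $u\in\dom(\Psi)$ and $z,z'\in\R^m$. The equality is the three-point
identity.

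\section{Convergence analysis and error estimates}\label{sec:convergence}

Throughout this section, $x_\alpha$ is any solution of \eqref{eq:model}, and we
abbreviate $z_\alpha=Wx_\alpha+b$ and $z^\dagger=Wx^\dagger+b$. We first specify
the error measure and then estimate it.

\subsection{Well-definedness of the error measure}\label{sec:well-defined}

A symmetric Bregman distance requires a subgradient of $R$ at each of its two
arguments. At $x^\dagger$ we assume that one is given by the source condition
\begin{equation}\label{eq:sc}
  W^\ast v^\dagger\in\partial R(x^\dagger)
  \quad\text{for some }v^\dagger\in\R^m. \tag{SC}
\end{equation}
At $x_\alpha$ it is given by the optimality condition
\begin{equation}\label{eq:optimality}
  p_\alpha:=\alpha^{-1}W^\ast\big(y^\delta-\sigma(z_\alpha)\big)
  \in\partial R(x_\alpha)\,.
\end{equation}
Although \eqref{eq:optimality} is standard, we note that it too follows from
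\eqref{eq:three-point}. For $x\in\dom(R)$ and $t\in(0,1]$, set
$z(t)=z_\alpha+tW(x-x_\alpha)$. Comparing $x_\alpha$ with
$x_\alpha+t(x-x_\alpha)$ in \eqref{eq:model}, and using first the convexity of
$R$ and then \eqref{eq:three-point}, we find
\[
  \alpha t\big(R(x)-R(x_\alpha)\big)
  \geq\B(y^\delta,z_\alpha)-\B(y^\delta,z(t))
  \geq t\big\langle y^\delta-\sigma(z(t)),W(x-x_\alpha)\big\rangle\,.
\]
Dividing by $\alpha t$ and letting $t\to0$ gives \eqref{eq:optimality}, since
$\sigma$ is continuous.

With these subgradients, which are the ones used by Wang and Benning, the
symmetric Bregman distance is
\begin{equation}\label{eq:distance}
  \Ds:=\langle p_\alpha-W^\ast v^\dagger,x_\alpha-x^\dagger\rangle
  =\frac1\alpha\big\langle y^\delta-\alpha v^\dagger-\sigma(z_\alpha),\,
  z_\alpha-z^\dagger\big\rangle\,.
\end{equation}

\subsection{Error estimates}\label{sec:error}

The estimate involves the gap in the midpoint convexity inequality for $\Psi$.

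\begin{definition}[Burbea--Rao divergence]
For $u,\tilde u\in\dom(\Psi)$ we set
\[
  J_\Psi(u,\tilde u):=\frac{\Psi(u)+\Psi(\tilde u)}{2}
  -\Psi\Big(\frac{u+\tilde u}{2}\Big)\,,
\]
and $J_\Psi(u,\tilde u):=\infty$ if one of the arguments is not in
$\dom(\Psi)$.
\end{definition}

The following is Theorem~2 of \citet{wang2023inversion}. Their statement has
further hypotheses: conditions on $R$ and $\Psi$ that guarantee a solution of
\eqref{eq:model}, and that $x^\dagger$ is an $R$-minimising solution. The
estimate holds without them.

\begin{theorem}\label{thm:main}
Let $x^\dagger$ satisfy \eqref{eq:sc}, and let
$\B(y^\delta,Wx^\dagger+b)\leq\delta^2$ for some $\delta\geq0$. Then, for every
solution $x_\alpha$ of \eqref{eq:model} and every $c\in(0,1]$,
\begin{equation}\label{eq:main}
\begin{split}
  (1-c)\B(y^\delta,Wx_\alpha+b)+\alpha\Ds
  \leq{}&(1+c)\delta^2+\frac{\alpha^2}{c}\|v^\dagger\|^2\\
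  &+2cJ_\Psi\Big(y^\delta+\frac\alpha c v^\dagger,\,
  y^\delta-\frac\alpha c v^\dagger\Big)\,.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $y_\pm:=y^\delta\pm\frac\alpha c v^\dagger$ both lie in
$\dom(\Psi)$, as the right-hand side is infinite otherwise. Since
$y^\delta-\alpha v^\dagger=(1-c)y^\delta+cy_-$, we obtain from
\eqref{eq:distance}, \eqref{eq:three-point} and $\B(y_-,z_\alpha)\geq0$ that
\begin{align}
  \alpha\Ds
  &=(1-c)\langle y^\delta-\sigma(z_\alpha),z_\alpha-z^\dagger\rangle
   +c\,\langle y_--\sigma(z_\alpha),z_\alpha-z^\dagger\rangle\notag\\
  &\leq(1-c)\big(\B(y^\delta,z^\dagger)-\B(y^\delta,z_\alpha)\big)
   +c\,\B(y_-,z^\dagger)\,.\label{eq:shift}
\end{align}
By \eqref{eq:loss} and the parallelogram law,
\begin{equation}\label{eq:parallelogram}
  \B(y_-,z^\dagger)\leq\B(y_-,z^\dagger)+\B(y_+,z^\dagger)
  =2\B(y^\delta,z^\dagger)+\frac{\alpha^2}{c^2}\|v^\dagger\|^2
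   +2J_\Psi(y_+,y_-)\,.
\end{equation}
Inserting this into \eqref{eq:shift} and using
$\B(y^\delta,z^\dagger)\leq\delta^2$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The original proof keeps the data fixed and studies $F=\B(y^\delta,\cdot)$. It
differentiates $F$, introduces the Bregman distance of
$x\mapsto F(Wx+b)$, splits two values of $F$ with the help of $c$, and applies
the Fenchel--Young inequality to $F$ twice. For this it needs $F^\ast$, which a
separate lemma computes from $\Phi^{\ast\ast}=\Phi$. Once $F^\ast$ has been
substituted, the two Fenchel--Young inequalities say exactly that
$\B(y_+,z^\dagger)\geq0$ and $\B(y_-,z_\alpha)\geq0$. When the data are allowed
to vary, these hold by definition, which is why duality can be dispensed with.
The constant $c$ becomes the weight that places $y^\delta-\alpha v^\dagger$ on
the segment from $y^\delta$ to $y_-$.
\end{remark}

\begin{remark}
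Estimate \eqref{eq:shift} is at least as sharp as \eqref{eq:main}, and its
derivation does not require $y_+\in\dom(\Psi)$. For $c=1$ it reads
\begin{equation}\label{eq:shift-one}
  \alpha\Ds\leq\B(y^\delta-\alpha v^\dagger,z^\dagger)\,.
\end{equation}
This special case is essentially known. It is what
\citep[Theorem~3.6]{bungert2020} formally gives for an exact operator, after
$F^\ast$ has been computed. Here it is a single application of
\eqref{eq:three-point}.
\end{remark}

The proof of Theorem~\ref{thm:main} does not depend on what follows. We close
with an example in which it pays to stop at \eqref{eq:shift-one}.

\begin{example}[ReLU perceptron]
Let $\Psi$ be zero on $[0,\infty)^m$ and infinite elsewhere, so that
$\sigma(z)=\max(z,0)$, and let $\delta>0$. The Burbea--Rao term in
\eqref{eq:main} vanishes if $\alpha|v_i^\dagger|\leq cy_i^\delta$ for all $i$.
If $v^\dagger\neq0$ and this holds for
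$\alpha=\sqrt{c(1+c)}\,\delta/\|v^\dagger\|$, we recover the rate
\[
  \Ds\leq2\sqrt{\frac{1+c}{c}}\,\|v^\dagger\|\,\delta
\]
of \citep[Example~1]{wang2023inversion}. However, one index with
$y_i^\delta=0$ and $v_i^\dagger\neq0$ makes the bound \eqref{eq:main} infinite
for all $\alpha$ and $c$.

Estimate \eqref{eq:shift-one} allows for such indices, provided that
\begin{equation}\label{eq:signs}
  v_i^\dagger\leq0\quad\text{and}\quad v_i^\dagger z_i^\dagger=0
  \qquad\text{whenever }y_i=0\,.
\end{equation}
Indeed, $y=\max(z^\dagger,0)$ satisfies $y-z^\dagger\geq0$ and
$\langle y,y-z^\dagger\rangle=0$. Hence \eqref{eq:loss} becomes
\[
  \B(u,z^\dagger)=\tfrac12\|u-y\|^2+\langle u,y-z^\dagger\rangle
  \qquad\text{for }u\geq0\,,
\]
and in particular $\|y^\delta-y\|\leq\sqrt2\,\delta$. Suppose that
$\sqrt2\,\delta+\alpha\|v^\dagger\|$ does not exceed any positive entry of $y$.
Then \eqref{eq:signs} yields $y^\delta-\alpha v^\dagger\geq0$ and
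$\langle v^\dagger,y-z^\dagger\rangle=0$, so \eqref{eq:shift-one} gives
\[
  \alpha\Ds
  \leq\B(y^\delta,z^\dagger)-\alpha\langle v^\dagger,y^\delta-y\rangle
   +\frac{\alpha^2}{2}\|v^\dagger\|^2
  \leq\Big(\delta+\frac{\alpha}{\sqrt2}\|v^\dagger\|\Big)^2.
\]
With $\alpha$ proportional to $\delta$, we conclude that $\Ds=O(\delta)$ as
$\delta\to0$.

Finally, let $R$ be real-valued, as the discrete total variation is, and let
$x^\dagger$ minimise $R$ among the solutions of $\sigma(Wx+b)=y$. Then an
element $v^\dagger$ with \eqref{eq:sc} and \eqref{eq:signs} always exists. The
solutions are described by the affine constraints $(Wx+b)_i=y_i$ for $y_i>0$
and $(Wx+b)_i\leq0$ for $y_i=0$. A minimiser of a real-valued convex function
under finitely many affine constraints satisfies the Karush--Kuhn--Tucker
conditions \citep[Theorems~28.2 and~28.3]{rockafellar1970}. Thus there is
$\lambda\in\R^m$ with $-W^\ast\lambda\in\partial R(x^\dagger)$, such that
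$\lambda_i\geq0$ and $\lambda_iz_i^\dagger=0$ whenever $y_i=0$. We can take
$v^\dagger=-\lambda$.
\end{example}

\section{Conclusions \& Outlook}\label{sec:outlook}

We have reduced the error estimate of Wang and Benning to two elementary steps.
The three-point identity bounds the error by the loss of shifted data, and the
parallelogram law expresses that bound through the noise level and the
Burbea--Rao divergence. For ReLU perceptrons, the first step alone gives a
linear rate for every real-valued convex $R$ and every $R$-minimising solution,
with a suitably chosen source condition element.

Identity \eqref{eq:three-point} holds in each layer of a deeper network. There,
however, the first arguments of the hidden-layer losses are unknowns as well,
and the objective need not be jointly convex. Our argument does not address the
simultaneous inversion of several layers.

\end{document}
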